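# Average Partial Effects in Dyadic Network Formation Models with Unrestricted Degree Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well average partial effects can be estimated from one directed network with reciprocity when the sender and receiver effects are completely unrestricted. Given the common parameters, the root-$N$ rate is attainable uniformly over all fixed effects, where $N$ is the number of possible links. A second estimator draws counterfactual links exactly from the observed network, without estimating any fixed effect. It is centered, asymptotically normal and rate optimal in dense and sparse networks whenever an explicit *thin mass* is small. This allows bounded degrees, power-law hubs and isolated agents. The thin mass is a real obstruction: it enters the minimax rate. For fixed effects bounded by $\tau\ln n$, centered normal inference is possible if $\tau<1/2$ and in general impossible if $\tau>1/2$. We also give feasible inference with estimated common parameters.

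**Keywords:** Dyadic network formation, degree heterogeneity, average partial effects, sparse networks, incidental parameters, minimax rates.

## 1. Introduction

Applied studies of network formation usually end with a statement such as how many more trade links a common currency would create. In a logit model with degree heterogeneity, conditioning removes the fixed effects from the estimation of coefficients. It does not remove them from this average partial effect (APE), which depends on every one of them. The standard remedy is to estimate the fixed effects and correct the resulting bias.

Yan, Li and Zhang (2026, henceforth YLZ) show why this remedy is fragile. Their trade network is fairly dense, yet eleven countries import from no one. Once these are removed, five others export to everyone. YLZ propose a penalized likelihood that can be computed on such data, together with a bias correction for APEs. Their limit theory assumes that the fixed effects are bounded by $\tau\ln n$ with $\tau<1/12$, where $n$ is the number of agents. Every expected degree is then at least of order $n^{5/6}$, and boundary degrees do not occur asymptotically. It is therefore open whether APEs can be learned in the networks that motivate their method.

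We answer this question in their model, with no restriction on the fixed effects. There are four results.

First, for given common parameters, APEs can be estimated at the root-$N$ rate uniformly over all fixed effects, with no logarithmic loss (Theorem 1).

Second, we construct an estimator that adapts to sparsity (Theorem 2). Let $V$ measure the total variance of the links. Let $M$ be the part of $V$ carried by *thin* pairs, the leading example being a rare hub and an agent with few other prospects. The error for the total effect is a sum of independent centered terms, of order $\sqrt V$, plus a remainder of order $\sqrt V/\ln n+M+1$. The key device inserts an artificial link into a subnetwork and redraws the subnetwork given its degrees. If that link changes, its new value is an exact draw with any prescribed covariates and the true, unknown fixed effects.

Third, we obtain feasible confidence intervals when the common parameters are estimated (Theorem 3). Under a rank condition, tetrad logit is a valid first step in dense networks with arbitrary fixed effects. It is also valid in sparse networks whose link probabilities are at most a constant times the density.

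Fourth, these results have matching lower bounds (Theorem 4). The minimax error over networks with given bounds on $V$ and $M$ is of order $\sqrt V+M$. Even in a dense network, one hub together with many nearly isolated agents rules out every centered normal estimator. This is the configuration behind the trimming cascade of YLZ.

**Related literature.** Bias corrections with two-way effects are developed by Fernández-Val and Weidner (2016), Graham (2017), Dzemski (2019), Hughes (2022) and YLZ. They require consistent estimation of every fixed effect. Conditional and differencing methods handle sparse networks but target coefficients; see Charbonneau (2017), Graham (2017), Jochmans (2018) and Chen and Wu (2026), and, for reciprocity, Feng and Leng (2025) and Feng, Jin, Tian and Yan (2026). Gao, Li and Zheng (2026) treat sparsity by modeling the distribution of the node effects.

In one-way logit panels, Davezies, D'Haultfœuille and Laage (2021) show that average effects are only partially identified at fixed length. Bonhomme, Jochmans and Weidner (2024) and Beyhum, Dhaene, Pakel and Weidner (2026) develop higher-order corrections for incidental parameters. Our lower bounds embed the short-panel problem in a network and use moment matching as in Lepski, Nemirovski and Spokoiny (1999).

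Our sampling device is related to the coin of von Neumann (1951) and the two-coin algorithm of Gonçalves, Łatuszyński and Roberts (2017). The product form of the estimator follows the double cross-fitting idea of Newey and Robins (2018). Lemma A.2 is a revealment bound in the spirit of Schramm and Steif (2010). The proof of Theorem 1 compares a law with fixed margins to a product law, as does Barvinok (2010), and uses a random ordering, as does Radhakrishnan (1997).

**Outline of the paper.** Section 2 sets out the model, Section 3 the estimators and Section 4 the theory. Section 5 discusses limitations. All proofs are in Appendix A.

## 2. Dyadic Network Formation Model and Average Effects

### 2.1. Link Distribution

Let $N=n(n-1)$. We call an ordered pair $(i,j)$ an *arc* and an unordered pair $e=\{i,j\}$ a *dyad*. The state $g_e=(g_{ij},g_{ji})$ has law

$$\pi_e(u)\propto\exp(u_1B_{ij}+u_2B_{ji}+u_1u_2C_{ij}),\qquad u\in\{0,1\}^2,$$

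where $B_{ij}=X_{ij}'\beta+\alpha_i+\gamma_j$ and $C_{ij}=C_{ji}=Z_{ij}'\rho$. This is the model of YLZ, a covariate version of Holland and Leinhardt (1981). Write $\theta=(\beta',\rho')'$ and $\lambda=(\alpha,\gamma)\in\mathbb R^{2n}$. Covariates are nonrandom, and the intercept of $B_{ij}$ is absorbed in $\alpha$.

### 2.2. Average Partial Effects

A change $(\dot X,\dot Z)$ in the covariates adds

$$\psi_e(u)=u_1\dot X_{ij}'\beta+u_2\dot X_{ji}'\beta+u_1u_2\dot Z_{ij}'\rho$$

to the exponent. Let $\phi_e(u)$ be an outcome, such as the number of links $u_1+u_2$. We write $\pi(\phi)$ for a mean and consider two kinds of effect.

* *Discrete:* $F_e=\pi_e^*(\phi_e)-\pi_e(\phi_e)$, where $\pi_e^*\propto\pi_ee^{\psi_e}$.
* *Marginal:* $F_e=\operatorname{Cov}_{\pi_e}(\phi_e,\psi_e)$. In this case set $\pi_e^*=\pi_e$.

Let $B^*_{ij},C^*_{ij}$ be the indices of $\pi_e^*$. The total effect is $\mathcal T=\sum_eF_e$, and the APE is $\mathcal T/N$. Each APE in YLZ is a sum of at most two such quantities.

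**Assumption 2.1.** The dyad states are independent with laws $\pi_e$. The dimension of $\theta$ is fixed, and $\theta,X_{ij},Z_{ij},\dot X_{ij},\dot Z_{ij},\phi_e$ are bounded by a constant $\kappa$.

Nothing is assumed about $\lambda$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\kappa$ and $\dim\theta$, and $n$ exceeds a constant of the same kind.

### 2.3. Thick and Thin Arcs

Place sender $i$ at $x_i=\alpha_i$ and receiver $j$ at $y_j=-\gamma_j$ on the real line. Under both $\pi_e$ and $\pi_e^*$,

$$\Pr(g_{ij}=1\mid g_{ji})\asymp e^{-(y_j-x_i)_+},\qquad \Pr(g_{ij}=0\mid g_{ji})\asymp e^{-(x_i-y_j)_+}.\tag{2.1}$$

So $g_{ij}$ differs from $\bar g_{ij}=1\{x_i>y_j\}$ with probability of order $w_{ij}=e^{-|x_i-y_j|}$. A bounded function of $g_e$ has variance $\lesssim w_e:=w_{ij}+w_{ji}$.

Let $\ell=\lceil\ln n\rceil$. The effective numbers of senders and receivers at $t$ are

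$$S(t)=\sum_ke^{-|x_k-t|},\qquad R(t)=\sum_le^{-|y_l-t|}.$$

Call $t$ *rich* if $\min\{S(t),R(t)\}\ge\ell^{20}$. The arc $(i,j)$ is *thick* if the closed segment between $x_i$ and $y_j$ contains a rich point, and *thin* otherwise. Define

$$V=\sum_{i\ne j}w_{ij},\qquad M=\sum_{(i,j)\text{ thin}}w_{ij}.$$

Thickness does not require that $\alpha_i$ or $\gamma_j$ be estimable. If all link probabilities are of order $1/n$, then $S$ and $R$ are of order $\sqrt n$ midway between the senders and the receivers.

## 3. Estimators

In this section $\theta$ is given.

### 3.1. Conditioning on the Degrees

Let $\mathbf d$ collect the $2n$ out- and in-degrees. The law $\tilde\pi_e$ of $g_e$ given $\mathbf d$ does not depend on $\lambda$. Regard $F_e$ as a function of the dyad law and set

$$\widetilde{\mathcal T}=\sum_eF_e(\tilde\pi_e).$$

This is defined for every observed network. Pelican and Graham (2020) discuss simulation from such conditional laws.

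### 3.2. Exact Draws of Counterfactual Links

Assign the dyads independently and uniformly to three folds. A *trial* for the arc $(i,j)$ takes a fold, two disjoint sets $K,L$ of agents other than $i,j$, and an offset $o_{ij}$. It proceeds as follows.

1. Form the table of observed $g_{kl}$ with $(k,l)\in(K\cup\{i\})\times(L\cup\{j\})$ and $(k,l)\ne(i,j)$, keeping only cells whose dyad lies in the fold. Give each cell the offset $o_{kl}=X_{kl}'\beta+g_{lk}C_{kl}$.
2. Add the cell $(i,j)$ and fill it with a fair coin $z$.
3. Among the binary tables on these cells with the same row and column sums, draw $g'$ with probability proportional to $\exp(\sum o_{kl}g'_{kl})$.
4. If $g'_{ij}\ne z$, output $g'_{ij}$. Otherwise there is no output.

Let $P_{\rm out}(K,L)$ be the probability of an output, given the fold assignment.

**Lemma 3.1.**

*(i) Given the fold assignment and that there is an output, the output is Bernoulli with log odds $\alpha_i+\gamma_j+o_{ij}$.*

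*(ii) $P_{\rm out}(K,L)$ is nondecreasing in $K$ and $L$.*

*(iii) Suppose that $|o_{ij}|\lesssim1$, that $x_i,t_1,t_2,y_j$ is a monotone sequence, and that*

$$\sum_{l\in L}e^{-|y_l-t_1|}\ge1,\qquad\sum_{k\in K}e^{-|x_k-t_2|}\ge1.\tag{3.1}$$

*Then the mean of $P_{\rm out}(K,L)$ over the fold assignment is $\gtrsim1$.*

Step 3 samples a weighted bipartite graph with given degrees. This reduces to sampling weighted perfect matchings, which can be done in polynomial time to total variation error $n^{-10}$ (Jerrum, Sinclair and Vigoda, 2004). An error of that size affects none of our bounds.

### 3.3. The Resampling Estimator

Each fold serves in turn as the *target*, with the other two as *pilot* and *source*. The pilot keeps the trials small, so that draws for different dyads are only weakly dependent. Let $\Lambda$ be the logistic distribution function and $m=\ell^{12}$.

*Step 1: labels.* For every arc, distribute the other agents uniformly among the $2\ell^3$ sets of $\ell^3$ trials. Run the trials on the pilot fold with offset zero. If there are fewer than $\ell^2$ outputs, leave the arc unlabeled. Otherwise, label it $-$ if the mean of the first $\ell^2$ outputs is below $\Lambda(-2)$, $+$ if it is above $\Lambda(2)$, and $0$ in the remaining case.

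*Step 2: counts and windows.* Mark an arc of the pilot fold if it has label $0$, or label $-$ and $g_{ij}=1$, or label $+$ and $g_{ij}=0$. Let $\hat v_i^{\rm out}$ and $\hat v_j^{\rm in}$ count the marked arcs leaving $i$ and entering $j$.

Write $k\prec k'$ if, for some $l$, the arc $(k,l)$ has label $-$ and $(k',l)$ has label $+$. The window $\mathcal W_i$ consists of those $k$ for which no $\prec$-chain of $3\ell$ steps runs from $i$ to $k$ or from $k$ to $i$.

*Step 3: draws.* Treat each target dyad with independent randomization. For each of its two arcs, and each pair $(s,r)$ of powers of two in $[\ell^{17},n]$, create $\ell^{15}$ trials. Each other agent independently joins at most one of all these sets, entering a given $K$ with probability $1/s$ and a given $L$ with probability $1/r$. These probabilities sum to $O(1/\ell)$.

For the arc $(i,j)$, retain the trials with

$$s\ge\hat v_j^{\rm in}/\ell^3,\qquad r\ge\hat v_i^{\rm out}/\ell^3,$$

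and replace $K$ by $K\cap\mathcal W_i$. Run them on the source fold in decreasing order of $sr$, with the known offset $B^*_{ij}-\alpha_i-\gamma_j$. Keep the first $2m\ell^2$ outputs. If there are too few, fill the list with copies of $g_{ij}$.

*Step 4: replicates.* Pair the two lists and divide the pairs into $2m$ batches of size $\ell^2$. Accept a pair $u$ if an independent uniform variable is below $\exp(C^*_{ij}u_1u_2-|C^*_{ij}|)$. The *replicate* from a batch is its first accepted pair, or its last pair if none is accepted.

*Step 5: the effect.* Put $(b,\chi)=(e^{\psi_e},e^{-\psi_e})$ for a discrete effect and $(b,\chi)=(-1,\psi_e)$ for a marginal effect. Let $\bar\phi$ average $\phi_e$ over the first $m$ replicates, and let $\bar\chi$ average $\chi$ over the other $m$. Define

$$\widehat F_e=b(g_e)\{\bar\chi-\chi(g_e)\}\{\phi_e(g_e)-\bar\phi\},\qquad\widehat{\mathcal T}=\sum_e\widehat F_e.$$

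To see the purpose of this form, write $\epsilon_1=\bar\phi-\pi_e^*(\phi_e)$ and $\epsilon_2=\bar\chi-\pi_e^*(\chi)$. Then

$$\widehat F_e=h_e(g_e)+h_{1e}(g_e)\epsilon_1+h_{2e}(g_e)\epsilon_2-b(g_e)\epsilon_1\epsilon_2,\tag{3.2}$$

where

$$h_{1e}=b\{\chi-\pi_e^*(\chi)\},\qquad h_{2e}=b\{\phi_e-\pi_e^*(\phi_e)\},\qquad h_e=\{\pi_e^*(\chi)-\chi\}h_{2e}.$$

Since $\pi_e(bf)=\pi_e(b)\pi_e^*(f)$ for every $f$, we have $\pi_e(h_{1e})=\pi_e(h_{2e})=0$ and $\pi_e(h_e)=F_e$. Applying the same algebra under any other law $\pi'$ gives

$$F_e(\pi')=\pi'(h_e)+O(\|\pi'-\pi_e\|^2).\tag{3.3}$$

Set $\xi_e=h_e(g_e)-F_e$. These variables are independent, centered and bounded, and $\sum_e\mathbb E\xi_e^2\lesssim V$.

## 4. Asymptotic Theory

### 4.1. The Root-$N$ Rate for All Fixed Effects

**Theorem 1.** *Under Assumption 2.1, for every $\lambda\in\mathbb R^{2n}$,*

$$\mathbb E\sum_e\mathrm{KL}(\tilde\pi_e\,\|\,\pi_e)\lesssim n,\qquad \mathbb E\,\frac{|\widetilde{\mathcal T}-\mathcal T|}{N}\lesssim N^{-1/2}.$$

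In the proof, half the sum of the log variances of the degrees (each increased by one) bounds both the entropy and the concentration of $\mathbf d$. The two bounds cancel up to $O(n)$. This quantity is a close relative of the penalty in YLZ.

### 4.2. Large-Sample Properties in Dense and Sparse Networks

In a sparse network the APE itself tends to zero, and the relevant scale for the error in $\mathcal T$ is $\sqrt V$.

**Theorem 2.** *Under Assumption 2.1, for every $\lambda\in\mathbb R^{2n}$,*

$$\mathbb E\Big|\widehat{\mathcal T}-\mathcal T-\sum_e\xi_e\Big|\lesssim\frac{\sqrt V}{\ln n}+M+1.$$

*In particular, if $V\to\infty$, $M=o(\sqrt V)$ and $\sigma_0^2:=\sum_e\mathbb E\xi_e^2\asymp V$, then $(\widehat{\mathcal T}-\mathcal T)/\sigma_0\to_d\mathcal N(0,1)$.*

**Corollary 4.1.** *In either of the following cases, $M=0$ for all large $n$.*

*(i) $\|\lambda\|_\infty\le\tau\ln n$ for a fixed $\tau<1/2$.*

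*(ii) For a fixed $\varepsilon>0$ there are $\bar\alpha,\bar\gamma$ with $-(2-2\varepsilon)\ln n\le\bar\alpha+\bar\gamma\le0$ such that at least $\varepsilon n$ of the $\alpha_i$ lie within $1/\varepsilon$ of $\bar\alpha$, at least $\varepsilon n$ of the $\gamma_j$ lie within $1/\varepsilon$ of $\bar\gamma$, and*

$$\max_i\alpha_i\le\bar\alpha+(1-\varepsilon)\ln n,\qquad\max_j\gamma_j\le\bar\gamma+(1-\varepsilon)\ln n.$$

Case (ii) puts no lower bound on any individual effect. It includes dense networks with a positive fraction of isolated agents, and networks with bounded or vanishing average degree. It also includes power-law degree distributions with exponent above two.

### 4.3. Estimated Common Parameters

Let $\theta_0$ denote the true value.

**Assumption 4.1.** There is a nonrandom matrix $D=\operatorname{diag}(D_\beta I,D_\rho I)$ with diverging entries, $V=O(D_\beta^2)$ and $\sum_e\operatorname{Var}(g_{ij}g_{ji})=O(D_\rho^2)$, such that:

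(i) $D(\hat\theta-\theta_0)=\sum_e\zeta_e(g_e)+o_P(1)$, where $\mathbb E\zeta_e=0$, $\sum_e\mathbb E\|\zeta_e\|^2=O(1)$ and $\max_{e,u}\|\zeta_e(u)\|\to0$.

(ii) There are statistics $\hat\zeta_e$ and a positive diagonal $\hat D$ with $\sum_e\|D\hat\zeta_e-\zeta_e\|^2=o_P(1)$ and $\hat DD^{-1},D\hat D^{-1}=O_P(1)$.

For a primitive condition, let $W_{ij}=(X_{ij}',g_{ji}Z_{ij}')'$ and let $p$ be the expected density. The tetrad logit that conditions on reverse links maximizes

$$Q(\theta)=\frac1{n^2p}\sum_{i,j,k,l\text{ distinct}}g_{ij}(1-g_{il})g_{kl}(1-g_{kj})\ln\Lambda\big((W_{ij}-W_{il}+W_{kl}-W_{kj})'\theta\big).$$

The next result adapts the arguments of Graham (2017) and Jochmans (2018).

**Proposition 4.1.** *Let Assumption 2.1 hold, with $\max_{i\neq j}\Pr(g_{ij}=1)=O(p)$ and $np\to\infty$. Put $D=\operatorname{diag}(n\sqrt p\,I,\,np\,I)$. If the eigenvalues of $H=-D^{-1}\mathbb E[\partial^2Q(\theta_0)]D^{-1}$ are bounded away from zero, then tetrad logit satisfies Assumption 4.1.*

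When $p$ is bounded away from zero, the bound on link probabilities holds for every $\lambda$.

We use Le Cam's discretization. Round the entries of $\hat D$ to powers of two, and round $\hat\theta$ to the nearest point $\check\theta$ of the lattice $\hat D^{-1}\mathbb Z^{\dim\theta}$. Let $\hat\Gamma$ collect the forward difference quotients of $\widehat{\mathcal T}(\cdot)$ on this lattice at $\check\theta$.

Each $F_e$ is a known Lipschitz function of $\pi_e^*$. Let $\bar F_e$ be its value at the empirical law of the replicates, and let $\hat\xi_e=\widehat F_e-\bar F_e$, both computed at $\check\theta$. Define

$$\widehat{\mathcal T}_F=\widehat{\mathcal T}(\check\theta)+\hat\Gamma'(\hat\theta-\check\theta),\qquad\hat\sigma^2=\sum_e(\hat\xi_e+\hat\Gamma'\hat\zeta_e)^2.$$

The population counterparts are $\Gamma=\sum_e\operatorname{Cov}_{\pi_e^*}(\phi_e,\partial_\theta\psi_e)$ and $\sigma^2=\sum_e\mathbb E(\xi_e+\Gamma'D^{-1}\zeta_e)^2$.

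**Theorem 3.** *Let Assumptions 2.1 and 4.1 hold.*

*(i) If $V\to\infty$, $M=o(\sqrt V)$ and $\sigma^2\asymp V$, then $(\widehat{\mathcal T}_F-\mathcal T)/\hat\sigma\to_d\mathcal N(0,1)$.*

*(ii) If $D_\beta$ and $D_\rho$ are of order $n$, then $\{\widetilde{\mathcal T}(\check\theta)-\mathcal T\}/N=O_P(N^{-1/2})$, with no condition on $M$.*

### 4.4. Lower Bounds

Consider the effect on the number of links of a uniform fall in linking costs. That is, $\phi_e=u_1+u_2$ and $\psi_e=\delta(u_1+u_2)$ for a fixed $\delta>0$. Constants may now depend on $\delta$. Estimators $T$ may use the true $\theta$.

**Theorem 4.** *Let Assumption 2.1 hold.*

*(i) For $\ell^{41}\le v\le n^2$ and $0\le v_0\le\min(v,n)$,*

$$\inf_T\ \sup_{\lambda:\,V\le v,\ M\le v_0}\mathbb E|T-\mathcal T|\asymp\sqrt v+v_0.$$

*(ii) Let $\tau>1/2$, and let the covariates vanish on every dyad that contains one of the first $\lfloor n/2\rfloor$ agents. No estimator satisfies $(T-\mathcal T)/\sigma_n\to_d\mathcal N(0,1)$, for some $\sigma_n=O(n)$, along every sequence with $\|\lambda\|_\infty\le\tau\ln n$ and $V\ge n^2/4$.*

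*(iii) Let the effect be discrete and the covariates zero. For each $\varepsilon>0$ there is $c>0$ with the following property. If $\ell^{20}$ is replaced by $c\ln n$ in the definition of a rich point, the minimax risk over $\{V\le n\ell,\ M\le1\}$ is at least $n^{1-\varepsilon}$ for large $n$.*

By part (i), the single estimator $\widehat{\mathcal T}$ is rate optimal over all these classes at once. Part (ii) and Corollary 4.1(i) locate the boundary for centered normal inference at $\tau=1/2$. Beyond it the root-$N$ rate survives, by Theorem 1, but no bias correction can center the estimator. Part (iii) shows that the richness threshold must grow at least logarithmically.

## 5. Concluding Remarks

Consistent estimation of the fixed effects is unnecessary for inference on average partial effects. Sparsity and isolated agents do not by themselves prevent it. The obstruction is the variance carried by thin arcs, which reproduces the identification problem of a short panel inside the network.

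The results have three limitations. The powers of $\ln n$ were chosen to shorten the proofs and are far too large for use at realistic sample sizes, so we report no simulations. The estimators are rate optimal, but we do not claim that their variance is the smallest possible. Finally, in sparse networks with very large hubs, Theorem 2 applies but Proposition 4.1 does not, so feasible inference there needs another first step satisfying Assumption 4.1.

## Appendix A: Proofs of Main Results

### Proof of Lemma 3.1

*Part (i).* Given the reverse links, the observed cells are independent with log odds $\alpha_k+\gamma_l+o_{kl}$. Imagine filling cell $(i,j)$ with an independent Bernoulli variable $z_0$ of mean $q=\Lambda(\alpha_i+\gamma_j+o_{ij})$. Let $\mathcal S$ be generated by the folds, the reverse links and the resulting margins.

The redrawn table is then a conditionally independent copy of the table given $\mathcal S$. Given the folds, the changes $0\to1$ and $1\to0$ in cell $(i,j)$ therefore both have probability $\mathcal V=\mathbb E\operatorname{Var}(z_0\mid\mathcal S)$. With a fair coin in place of $z_0$, these probabilities become $\mathcal V/\{2(1-q)\}$ and $\mathcal V/(2q)$. Their ratio is $q/(1-q)$, which proves (i). Their sum is

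$$P_{\rm out}=\frac{\mathcal V}{2q(1-q)}.$$

*Part (ii).* The margins and reverse links of a larger table are functions of $\mathcal S$ and the added dyads. Those dyads are independent of $(z_0,\mathcal S)$. Hence enlarging the table cannot reduce $\mathcal V$.

*Part (iii).* Complementing all links reflects the line, so assume $x_i\le t_1\le t_2\le y_j$. Write $w=w_{ij}$. Choose probability weights $\nu_k\propto e^{-|x_k-t_2|}$ on $K$ and $\nu_l'\propto e^{-|y_l-t_1|}$ on $L$. By (3.1), $\nu_k\le e^{-|x_k-t_2|}$ and $\nu'_l\le e^{-|y_l-t_1|}$. Put

$$I^+_{kl}=z_0(1-g_{il})g_{kl}(1-g_{kj}),\qquad I^-_{kl}=(1-z_0)g_{il}(1-g_{kl})g_{kj}.$$

Let $\mu^\pm_{kl}$ be their means given the reverse links. Let $A_{kl}$ indicate that all three observed cells lie in the fold, and define

$$U^\pm=\sum_{k,l}\nu_k\nu'_lA_{kl}\,I^\pm_{kl}/\mu^\pm_{kl},\qquad U=U^+-U^-.$$

The two patterns contribute the same margins, so $\mathbb E[U\mid\mathcal S]=0$. Averaging also over the folds, $\mathbb E[z_0U]=1/27$. The Cauchy–Schwarz inequality gives $\mathbb E\mathcal V\ge27^{-2}/\mathbb EU^2$. Since $q(1-q)\asymp w$, it suffices to prove $\mathbb E(U^\pm)^2\lesssim1/w$.

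Given the reverse links, the mean of $I^\pm_{kl}I^\pm_{k'l'}/(\mu^\pm_{kl}\mu^\pm_{k'l'})$ is the reciprocal of the probability that the shared cells take their required values. By (2.1), given the reverse links,

$$\Pr(g_{kj}=0)\gtrsim\nu_k,\quad\Pr(g_{kj}=1)\gtrsim w\nu_k,\quad\Pr(g_{il}=0)\gtrsim\nu'_l,\quad\Pr(g_{il}=1)\gtrsim w\nu'_l.$$

Also $q\asymp w$ and $1-q\asymp1$. Because $(y_l-x_k)_+\le(y_l-t_1)_++(t_2-x_k)_+$,

$$\mu^-_{kl}\asymp\mu^+_{kl}\gtrsim w\,e^{-(t_1-y_l)_+-(y_l-x_k)_+-(x_k-t_2)_+}\ge w\nu_k\nu'_l.$$

For either sign, the required probability is therefore at least of order $w$, $w\nu_k$, $w\nu_l'$ or $w\nu_k\nu_l'$, according as the two terms share neither index, only $k$, only $l$, or both. Each of the four cases contributes $O(1/w)$ to $\mathbb E(U^\pm)^2$. ∎

### Proof of Theorem 1

For any law $\pi'_e$ of $(g_{ij},g_{ji})$, let

$$\mu_{ij}=\sum_{u_2}\min\{\pi'_e(0,u_2),\pi'_e(1,u_2)\},$$

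and define $\mu_{ji}$ symmetrically. Index the $2n$ degrees by $c$. Let $v_c(\pi')$ be the sum of $\mu_{ij}$ over the arcs counted by degree $c$.

**Lemma A.1.** *Under any product law $\bigotimes_e\pi'_e$, every value of $\mathbf d$ has probability at most $e^{O(n)}\prod_c\{1+v_c(\pi')\}^{-1/2}$.*

*Proof.* For each $u_2$, remove half of the displayed minimum from each of the states $(0,u_2)$ and $(1,u_2)$. Do the same for the other arc. No state loses more than its mass. This represents $\pi'_e$ as a mixture. With probability $\mu_{ij}$, the arc $(i,j)$ is a fair coin and the reverse arc is fixed. With probability $\mu_{ji}$ the roles are exchanged. Otherwise both are fixed.

Condition on the mixture components, and let $f_c$ count the fair coins in degree $c$. Order the degrees, and assign each coin to the earlier of its two degrees. Let $f_c'$ coins be assigned to $c$. The largest atom of a sum of $f$ fair coins is at most $(1+f)^{-1/2}$. Revealing the degrees in order thus bounds the conditional probability by $\prod_c(1+f'_c)^{-1/2}$.

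Under a uniformly random order, $f_c'$ is uniform on $\{0,\dots,f_c\}$, so $\mathbb E\ln(1+f'_c)\ge\ln(1+f_c)-1$. Some order therefore gives the bound $e^n\prod_c(1+f_c)^{-1/2}$.

We now average over the mixture. By Finner (1992), if nonnegative $Y_c$ are functions of independent variables, each of which enters at most four of them, then $\mathbb E\prod Y_c\le\prod(\mathbb EY_c^4)^{1/4}$. Each dyad enters four degrees. Finally, $f_c$ is a sum of independent indicators with mean $v_c$, so

$$\mathbb E(1+f_c)^{-2}\le2\int_0^1z\,\mathbb E(1-z)^{f_c}\,dz\le2\int_0^1ze^{-v_cz}\,dz\lesssim(1+v_c)^{-2}.\qquad∎$$

Let $P$ be the true law, $P_{\mathbf d}$ its conditional law given the degrees, and $\tilde P=\bigotimes_e\tilde\pi_e$. Put $\mathcal K=\sum_e\mathrm{KL}(\tilde\pi_e\|\pi_e)$. Since $P_{\mathbf d}$ and $\tilde P$ have the same dyad marginals,

$$-\ln P(\mathbf d)=\mathrm{KL}(P_{\mathbf d}\|P)=\mathrm{KL}(P_{\mathbf d}\|\tilde P)+\mathcal K\ge-\ln\tilde P(\mathbf d)+\mathcal K.$$

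An integer variable with variance $s^2$ has entropy at most $\frac12\ln\{2\pi e(s^2+\frac1{12})\}$. By (2.1), $\operatorname{Var}(d_c)\asymp v_c(\pi)$. Subadditivity of entropy gives

$$\mathbb E[-\ln P(\mathbf d)]\le O(n)+\tfrac12\sum_c\ln\{1+v_c(\pi)\}.$$

Combining these facts with Lemma A.1,

$$\mathbb E\mathcal K\le O(n)+\frac12\,\mathbb E\sum_c\ln\frac{1+v_c(\pi)}{1+v_c(\tilde\pi)}\le O(n)+\mathbb E\sum_c\Big|\sqrt{v_c(\pi)}-\sqrt{v_c(\tilde\pi)}\Big|.$$

Now $\sqrt{v_c}$ is the Euclidean norm of a vector of minima of square-root probabilities. So the square of the $c$th difference is at most $\sum_e\|\sqrt{\pi_e}-\sqrt{\tilde\pi_e}\|^2\le\sum_e\mathrm{KL}(\tilde\pi_e\|\pi_e)$, with both sums over the dyads entering $c$. Hence $\mathbb E\mathcal K\le O(n)+(8n\,\mathbb E\mathcal K)^{1/2}$, and so $\mathbb E\mathcal K\lesssim n$.

By (3.3) and Pinsker's inequality, $\widetilde{\mathcal T}-\mathcal T=\mathbb E[\sum_e\xi_e\mid\mathbf d]+O(\mathcal K)$. Its absolute mean is $\lesssim\sqrt V+n\lesssim n$. ∎

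### Proof of Theorem 2

**Lemma A.2.** *Let data coordinates $g_d$ and randomizers $\omega_e$ be mutually independent. Suppose that $U_e=U_e(\omega_e,g)$ depends on $g$ only through the coordinates in a set $A_e(\omega_e)$. If $\eta_e>0$ and $\sum_e\eta_e\Pr(d\in A_e)\le\Xi$ for every $d$, then*

$$\operatorname{Var}\Big(\sum_eU_e\Big)\le\sum_e(1+\Xi/\eta_e)\,\mathbb EU_e^2.$$

*Proof.* The $U_e$ are independent given $g$, so the mean conditional variance is at most $\sum\mathbb EU_e^2$. For fixed $\omega_e$, take the Hoeffding decomposition $U_e=\sum_AU_{e,A}$ in $g$. The component $U_{e,A}$ vanishes unless $A\subseteq A_e$. For $A\ne\emptyset$, Cauchy–Schwarz gives

$$\Big(\sum_e\mathbb E_\omega U_{e,A}\Big)^2\le\Big(\sum_e\eta_e\Pr(A\subseteq A_e)\Big)\sum_e\frac{\mathbb E_\omega U_{e,A}^2}{\eta_e}\le\Xi\sum_e\frac{\mathbb E_\omega U^2_{e,A}}{\eta_e}.$$

Taking expectations and summing over $A$ bounds $\operatorname{Var}(\mathbb E[\sum U_e\mid g])$. ∎

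It suffices to treat one target fold. Call an event *overwhelming* if it fails with probability $O(e^{-c\ell^2})$ for a constant $c>0$. Polynomially many such events may be intersected. We use the following fact twice.

> (∗) Take $T\ge\ell^3$ trials for one arc, on disjoint sets that satisfy (3.1) and are chosen independently of the folds and data. Overwhelmingly they give $\gtrsim T$ outputs. This remains true if the sets are enlarged, disjointly, using the fold assignment and the data of another fold.

Indeed, the values $P_{\rm out}$ for the original sets are independent functions of the fold assignment. By Lemma 3.1(iii) and Hoeffding's inequality, their sum is overwhelmingly $\gtrsim T$. Enlargement only increases them. Given the fold assignment and the final sets, the trials are independent, and Hoeffding's inequality applies again.

*Step 1. The pilot.* For a thick arc, take $t_1=t_2$ at a rich point. The sums in (3.1) have means at least $(\ell^{20}-2)/(2\ell^3)$, so Chernoff's bound makes (3.1) overwhelming. By (∗), Lemma 3.1(i) and Hoeffding's inequality, the following event is overwhelming.

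**(P1)** Every thick arc is labeled. On any arc, the labels $-$, $+$ and $0$ imply, respectively, $x_i-y_j\le-1$, $x_i-y_j\ge1$ and $|x_i-y_j|\le3$.

Under (P1), $\hat v_i^{\rm out}$ is at least the number of thick pilot-fold arcs $(i,j)$ with $g_{ij}\ne\bar g_{ij}$. It is at most the number of $j$ with $|x_i-y_j|\le3$ or $g_{ij}\ne\bar g_{ij}$. Both bounds are sums of independent indicators. So the next event is also overwhelming.

**(P2)** For all $i$, we have $\sum_{j:(i,j)\text{ thick}}w_{ij}\lesssim\hat v_i^{\rm out}+\ell^2\lesssim R(x_i)+\ell^2$. The analogous bounds hold for $\hat v_j^{\rm in}$ and $S(y_j)$.

Let $\mathcal P$ be generated by the fold assignment, the pilot data and the pilot randomization.

*Step 2. The windows.* Let $\mathcal A$ be the set of thick arcs with $|x_i-y_j|\le3\ell$. For each $a=(i,j)\in\mathcal A$, fix a rich point $t_a$ between $x_i$ and $y_j$.

Under (P1), $k\prec k'$ implies $x_{k'}\ge x_k+2$. Hence $\mathcal W_i$ contains every $k$ with $|x_k-x_i|<6\ell$. We claim that under (P1), for every $k$,

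$$\sum_{a=(i,j)\in\mathcal A:\ k\in\mathcal W_i}\frac{w_a}{S(t_a)R(t_a)}\lesssim\ell^2.\tag{A.1}$$

Points farther than $\ell$ from $t$ contribute at most one to $S(t)$ or $R(t)$. So every rich point has at least three senders and three receivers within distance $\ell$.

Suppose that rich points $z_0<\dots<z_{12\ell}$, spaced at least $2\ell$ apart, lie in $[x_i,x_k]$. Put $k_0=i$ and $k_{3\ell}=k$. For $0<h<3\ell$, choose a sender $k_h$ within $\ell$ of $z_{4h}$. For $0\le h<3\ell$, choose a receiver $l_h\notin\{k_h,k_{h+1}\}$ within $\ell$ of $z_{4h+2}$. The arcs $(k_h,l_h)$ and $(k_{h+1},l_h)$ span $z_{4h+1}$ and $z_{4h+3}$, and have length at least $2\ell$. By (P1) their labels are $-$ and $+$. This gives a chain of $3\ell$ steps, so $k\notin\mathcal W_i$. The case $x_k<x_i$ is symmetric.

Apply this to the leftmost and rightmost $i$ with $k\in\mathcal W_i$. The rich points between them are covered by $O(\ell)$ intervals of length $2\ell$. Since $|t_a-x_i|\le3\ell$, the integers $\lfloor t_a\rfloor$ occurring in (A.1) take $O(\ell^2)$ values.

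If $\lfloor t_a\rfloor=t$, then $w_a\asymp e^{-|x_i-t|}e^{-|y_j-t|}$, $S(t_a)\asymp S(t)$ and $R(t_a)\asymp R(t)$. Each value of $t$ therefore contributes $O(1)$, which proves (A.1).

*Step 3. Small trials suffice.* Fix $a=(i,j)\in\mathcal A$. Let $t_1\in\{x_i,t_a\}$ maximize $R$, and let $t_2\in\{t_a,y_j\}$ maximize $S$. Let $s_a$ and $r_a$ be the largest powers of two not exceeding $S(t_2)/\ell^2$ and $R(t_1)/\ell^2$. Both lie in $[\ell^{17},n]$. By (P2), the trials at this scale are retained. Also

$$s_ar_a\gtrsim S(t_a)R(t_a)/\ell^4.$$

For each trial at this scale, put $K_0=\{k\in K:|x_k-t_2|<3\ell\}$. Under (P1), $K_0\subseteq K\cap\mathcal W_i$. The sums in (3.1) for $(K_0,L)$ have means at least $\ell^2/2$, so (3.1) is overwhelming. By (∗), these trials overwhelmingly give $\gtrsim\ell^{15}$ outputs, which exceeds the $2\ell^{14}$ required.

*Step 4. Ideal replicates.* For $a\in\mathcal A$, form an *ideal list* from the retained trials with $sr\ge s_ar_a$. Complete it, if necessary, with independent Bernoulli draws of mean $\Lambda(B^*_{ij})$. By Step 3 it overwhelmingly equals the actual list. For $a\notin\mathcal A$, let the ideal list consist of copies of $\bar g_a$. Form ideal replicates from these lists with the same uniform variables.

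All trials for one dyad read disjoint dyads. By Lemma 3.1(i), its ideal replicates are therefore i.i.d. given $\mathcal P$, with a law that does not depend on $\mathcal P$. The ideal replicates do not involve the states of the target fold.

Every entry of the actual or ideal list of an arc $a$ differs from $\bar g_a$ with probability $\lesssim w_a$. The $h$th pair of a batch matters only if the preceding $h-1$ uniforms exceed $e^{-2|C^*_{ij}|}$. Summing a geometric series yields:

> (∗∗) Replacing the list of arc $a$ by copies of $\bar g_a$ changes a given replicate with probability $\lesssim w_a$.

This also applies to a list of exact Bernoulli draws. With two exact lists, a replicate has law $\pi_e^*$ up to total variation error $e^{-c\ell^2}$.

Let $M_e$ be $n^{-3}$ plus the weights of the arcs of $e$ outside $\mathcal A$. Then $\sum_eM_e\lesssim M+1$. Let $\epsilon_1^\circ,\epsilon_2^\circ$ be the averages of $\phi_e$ and $\chi$ over the two groups of ideal replicates, each centered at its own mean. They are independent given $\mathcal P$, and (∗∗) gives

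$$\mathbb E|\epsilon_k-\epsilon_k^\circ|\lesssim M_e,\qquad\mathbb E[(\epsilon_k^\circ)^2\mid\mathcal P]\lesssim w_e/m.\tag{A.2}$$

All factors in (3.2) are bounded. Up to a term with absolute mean $O(M+1)$, the target-fold sum of $\widehat F_e-F_e-\xi_e$ thus equals

$$\sum_e\Big[h_{1e}(g_e)\epsilon_1^\circ+h_{2e}(g_e)\epsilon_2^\circ-\{b(g_e)-\pi_e(b)\}\epsilon_1^\circ\epsilon_2^\circ\Big]-\sum_e\pi_e(b)\,\epsilon_1^\circ\epsilon_2^\circ.\tag{A.3}$$

Given everything except the target states, the terms of the first sum are independent and centered. Its second moment is $\lesssim V/m$.

*Step 5. The product term.* Condition on $\mathcal P$ and assume (P1) and (P2); their failure contributes $o(1)$. Let $\varpi_a(d)$ be the probability that the trials defining the ideal list of $a=(i,j)\in\mathcal A$ contain the dyad $d$. If $d=\{k,l\}$ avoids $i$ and $j$, then

$$\varpi_a(d)\le\ell^{15}\sum_{sr\ge s_ar_a}\frac{1\{k\in\mathcal W_i\}+1\{l\in\mathcal W_i\}}{sr}\lesssim\ell^{20}\,\frac{1\{k\in\mathcal W_i\}+1\{l\in\mathcal W_i\}}{S(t_a)R(t_a)}.$$

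The retention rule gives

$$\varpi_a(\{i,l\})\lesssim\frac{\ell^{19}}{\hat v_i^{\rm out}+\ell^2},\qquad\varpi_a(\{k,j\})\lesssim\frac{\ell^{19}}{\hat v_j^{\rm in}+\ell^2}.$$

By (A.1) and (P2),

$$\max_d\sum_{a\in\mathcal A}w_a\varpi_a(d)\lesssim\ell^{22}.\tag{A.4}$$

If $e$ has no arc in $\mathcal A$, then $\epsilon_1^\circ\epsilon_2^\circ=0$. Otherwise let $a$ be its heavier arc in $\mathcal A$, and let $a'$ be the reverse arc. Define $\epsilon_k^\bullet$ like $\epsilon_k^\circ$, but with the list of $a'$ replaced by copies of $\bar g_{a'}$. Put

$$U_e=\epsilon_1^\bullet\epsilon_2^\bullet,\qquad U'_e=\epsilon_1^\circ\epsilon_2^\circ-U_e.$$

Both are centered, and $U'_e=0$ unless $a'\in\mathcal A$. By (∗∗), $\mathbb E(\epsilon^\bullet_k)^2\lesssim w_a/m$ and $\mathbb E(\epsilon_k^\circ-\epsilon^\bullet_k)^2\lesssim w_{a'}/m$. Independence of the two groups gives

$$\mathbb EU_e^2\lesssim w_a^2/m^2,\qquad\mathbb E(U_e')^2\lesssim w_aw_{a'}/m^2.$$

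The variable $U_e$ reads only the trials of $a$. Apply Lemma A.2 to $\pi_e(b)U_e$ with $\eta_e=w_a$. When $a'\in\mathcal A$, the variable $U_e'$ reads the trials of both arcs, and $w_{a'}\le w_a$. Apply the lemma to $\pi_e(b)U_e'$ with $\eta_e=w_{a'}$. In both cases (A.4) gives $\Xi\lesssim\ell^{22}$.

The second sum in (A.3) therefore has second moment $\lesssim\ell^{22}V/m^2=V/\ell^2$. This proves the bound. The normal limit follows from the Lindeberg theorem. ∎

### Proof of Corollary 4.1

In case (i), $S$ and $R$ are at least $n^{1-2\tau}$ on $[-\tau\ln n,\tau\ln n]$.

In case (ii), put $A=(1-\varepsilon)\ln n$ and $I=[-\bar\gamma-A,\bar\alpha+A]$. This interval is nonempty, and its points lie within $A$ of both $\bar\alpha$ and $-\bar\gamma$. Thus $S,R\ge\varepsilon e^{-1/\varepsilon}n^\varepsilon$ on $I$. Every $x_i$ is at most $\max I$ and every $y_j$ is at least $\min I$, so the segment between them meets $I$. ∎

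### Proof of Proposition 4.1

By (2.1), $V=O(n^2p)$ and $\sum_e\operatorname{Var}(g_{ij}g_{ji})=O(n^2p^2)$. The observed density supplies $\hat D$.

Group the summands of $Q$ that use the same four arcs into one tetrad $\mathsf t$. Its score $s_{\mathsf t}$ is a conditional logit score and is centered at $\theta_0$. Each entry of its score and Hessian is bounded by a constant times an indicator $I_{\mathsf t}$. This indicator requires the four arcs to alternate and, for entries involving $\rho$, a reverse link to be present. Write $D_*=np$ for entries involving $\rho$, and $D_*=n\sqrt p$ otherwise. Then $\sum\mathbb EI_{\mathsf t}=O(n^2pD_*^2)$. Given one dyad or two adjacent dyads, the conditional mean of $I_{\mathsf t}$ is $O(p)$, because a further link is required.

Take functions $|f_{\mathsf t}|\lesssim I_{\mathsf t}$ of the four dyads. Define $f_e=(n^2p)^{-1}\sum_{\mathsf t\ni e}f_{\mathsf t}$ and $f_e^0=\mathbb E[f_e\mid g_e]$. The bounds above give $f_e^0=O(1)$, and hence

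$$\sum_e\mathbb E(f_e^0)^2=O\Big(\sum_e\mathbb E|f_e^0|\Big)=O(D_*^2).$$

Consider $\sum_e\mathbb E(f_e-f_e^0)^2$, and also the variance of the nonlinear Hoeffding part of $(n^2p)^{-1}\sum f_{\mathsf t}$. Both involve only pairs of tetrads sharing at least two dyads. A tetrad has $O(n)$ such partners sharing three agents and $O(1)$ sharing four. Both quantities are therefore of order at most

$$(n^2p)^{-2}(np+1)\sum\mathbb EI_{\mathsf t}=o(D_*^2).$$

Applied to the Hessian, these bounds give $-D^{-1}\partial^2Q(\theta_0)D^{-1}=H+o_P(1)$. An $o(1)$ change in $\theta$ changes every logistic curvature by a factor $1+o(1)$. Applied to the score, the bounds and concavity then give Assumption 4.1(i), with $\zeta_e=H^{-1}D^{-1}f_e^0$ for $f_{\mathsf t}=s_{\mathsf t}(\theta_0)$.

Finally, take $\hat\zeta_e=\{-n^2p\,\partial^2Q(\hat\theta)\}^{-1}\sum_{\mathsf t\ni e}s_{\mathsf t}(\hat\theta)$, which does not involve $p$. Entrywise, $|s_{\mathsf t}(\hat\theta)-s_{\mathsf t}(\theta_0)|\lesssim\|\hat\theta-\theta_0\|I_{\mathsf t}$. The same bounds, applied to $s_{\mathsf t}(\theta_0)$ and to $I_{\mathsf t}$, give Assumption 4.1(ii). ∎

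### Proof of Theorem 3

Let $\theta_n$ be nonrandom with $D(\theta_n-\theta_0)=O(1)$, and keep $\lambda$ fixed. Then

$$\mathrm{KL}(P_{\theta_0}\|P_{\theta_n})=O(\|D(\theta_n-\theta_0)\|^2)=O(1).$$

For any event $A$, we have $P_{\theta_0}(A)\le(\mathrm{KL}+\ln2)/\ln\{1/P_{\theta_n}(A)\}$. So $o_P$ and $O_P$ statements transfer from $P_{\theta_n}$ to $P_{\theta_0}$.

With probability arbitrarily close to one, $\check\theta$ and its lattice neighbors lie in a nonrandom set of boundedly many such points. Statements proved for all such $\theta_n$ thus hold at these random points.

Part (ii) now follows from Theorem 1 and $|\mathcal T(\theta_n,\lambda)-\mathcal T(\theta_0,\lambda)|\lesssim n^2\|\theta_n-\theta_0\|$.

For part (i), Theorem 2 gives $\widehat{\mathcal T}(\theta_n)=\sum_eh_e^{\theta_n}(g_e)+o_P(\sqrt V)$. Under $P_{\theta_0}$, the sum $\sum_e(h_e^{\theta_n}-h_e)$ has variance $O(\|\theta_n-\theta_0\|^2V)=o(V)$. By (3.3) and Pinsker's inequality, its mean is

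$$\sum_e\{F_e^{\theta_n}(\pi_e)-F_e(\pi_e)\}+O(1),$$

where the superscript on $F_e$ affects only $\psi_e$. By Taylor's theorem this equals $\Gamma'(\theta_n-\theta_0)+O(1)$, because the remainder is of order $\sum_e\operatorname{Var}(\psi_e^{\theta_n}-\psi_e)=O(1)$. Hence

$$\widehat{\mathcal T}(\theta_n)=\mathcal T+\sum_e\xi_e+\Gamma'(\theta_n-\theta_0)+o_P(\sqrt V).$$

Cauchy–Schwarz gives $D^{-1}\Gamma=O(\sqrt V)$. Differencing the last display gives $D^{-1}(\hat\Gamma-\Gamma)=o_P(\sqrt V)$. Therefore

$$\widehat{\mathcal T}_F-\mathcal T=\sum_e(\xi_e+\Gamma'D^{-1}\zeta_e)+o_P(\sqrt V).$$

The summands are uniformly $o(\sqrt V)$, so the Lindeberg theorem applies.

The bounds (A.2) hold for any bounded function of the replicates. Under $P_{\theta_n}$ they give $\sum_e\mathbb E(\hat\xi_e-\xi_e^{\theta_n})^2\lesssim V/m+M+1$. Also $\sum_e\mathbb E(\xi_e^{\theta_n}-\xi_e)^2=o(V)$. With Assumption 4.1(ii) and the law of large numbers for the squared summands, this yields $\hat\sigma^2/\sigma^2\to_P1$. ∎

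### Proof of Theorem 4

Consider an arc with link probability $q$ whose reverse link is absent or independent of it. Its contribution to $\mathcal T$ is

$$f(q)=\frac{e^\delta q}{1+(e^\delta-1)q}-q\quad\text{(discrete)},\qquad f(q)=\delta q(1-q)\quad\text{(marginal)}.$$

Both functions are strictly concave. If two priors induce the same law of the data, the minimax risk is at least half the difference between their means of $\mathcal T$. Below, a fixed effect equal to $-\infty$ denotes a limit taken at fixed $n$. This is harmless, because estimators may be truncated to the bounded range of $\mathcal T$.

*Part (i).* The upper bound follows from Theorem 2.

For the term $\sqrt v$, take $\gamma_j=0$ and $\alpha_i=\alpha$ for all agents. Compare $\alpha=\ln(\varepsilon v/n^2)$ with $\alpha+v^{-1/2}$, for a small constant $\varepsilon$. In both cases $V\le v$. At the midpoint between senders and receivers, $S=R\ge\sqrt{\varepsilon v}\ge\ell^{20}$, so $M=0$. The Kullback–Leibler divergence between the two laws is $O(\varepsilon)$. Moreover,

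$$\partial_\alpha F_e=f'(0)(e^{B_{ij}}+e^{B_{ji}})+O(e^{2\alpha}),\qquad f'(0)>0.$$

The two values of $\mathcal T$ thus differ by $\gtrsim\varepsilon\sqrt v$, and Le Cam's two-point bound applies.

For the term $v_0$, we may assume $v_0\ge2$. Let $k=\lfloor v_0/2\rfloor$. Set $\gamma_n=0$ and all other receiver effects to $-\infty$. For $i\le k$, choose $\alpha_i$ so that $\Lambda(B_{in})=q_i$. Set all other sender effects to $-\infty$. Then $M\le V\le k$. Under one prior, every $q_i$ equals $1/2$. Under the other, the $q_i$ are independently $1/4$ or $3/4$ with equal probability. The laws of the data coincide. By strict concavity, the means of $\mathcal T$ differ by $\gtrsim k$.

*Part (ii).* Fix $\tau'\in(1/2,\tau)$, and put $A=\tau'\ln n$ and $\eta=n^{-2\tau'}$. Set $\gamma_n=A$ and $\gamma_j=-A$ for $j<n$. For $i\le\lfloor n/2\rfloor$, set $\alpha_i=-A+\ln\omega_i$ with $\omega_i\in[1,2]$. For the other agents set $\alpha_i=A$. These parameters satisfy the stated bounds.

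Only row $i$ of the adjacency matrix depends on $\omega_i$, and that row is independent of the other links. If it has $u\in\{0,1\}$ links to agent $n$ and a given set of $h$ other links, its probability is

$$\frac{\omega_i^u}{1+\omega_i}\cdot\frac{(\eta\omega_i)^h}{(1+\eta\omega_i)^{n-2}}.$$

Choose a fixed $J$ with $n(n\eta)^{J+1}\to0$. Expanding through order $\eta^J$ leaves an error $O((n\eta)^{J+1})$, summed over all values of the row. The retained terms lie in the span of the functions $\omega^j/(1+\omega)$, $0\le j\le J+1$.

This span contains the constants. It does not contain $f(\omega/(1+\omega))$, which has either a pole at $-e^{-\delta}$ or a double pole at $-1$. There are therefore two fixed distributions on $[1,2]$ that agree on the span but give $f$ different means.

Draw the $\omega_i$ independently from either distribution. The two laws of the network are within $o(1)$ in total variation. On the other hand, $\mathcal T=\text{constant}+\sum_if(\omega_i/(1+\omega_i))+O(n^2\eta)$, and $n^2\eta=o(n)$. So under the two priors $\mathcal T$ is within $o_P(n)$ of numbers $\mathcal T_1<\mathcal T_2$ with $\mathcal T_2-\mathcal T_1\ge4cn$, for some $c>0$.

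Suppose that an estimator as in the statement exists. Applying its property to nearly worst-case sequences shows that $\Pr(T\le\mathcal T+cn)$ and $\Pr(T\ge\mathcal T-cn)$ both exceed $1/2$ by a constant, uniformly for large $n$. The event $\{T\le(\mathcal T_1+\mathcal T_2)/2\}$ then has probability above $1/2$ by a constant under the first prior, and below $1/2$ under the second. This contradicts the total variation bound.

*Part (iii).* Take $J=\lceil c\ln n\rceil$ hubs with $\gamma_j=0$ and $\alpha_j=-\infty$. Every other agent has $\gamma_i=-\infty$ and $\Lambda(\alpha_i)=q_i\in[1/4,3/4]$. Then $V\le nJ$. The point $0$ is rich under the modified definition, so $M=0$ in the limit.

Put mass $2^{-J}\binom{J+1}{h}$ at $\frac14+\frac h{2(J+1)}$, for $0\le h\le J+1$, using even $h$ for one prior and odd $h$ for the other. The two priors have the same first $J$ moments. Independent draws of the $q_i$ therefore give the same law of the data.

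By the mean value theorem for finite differences, the two means of $f$ differ by $2^{-J}(2J+2)^{-J-1}|f^{(J+1)}(q)|$ for some $q\in[1/4,3/4]$. Here

$$|f^{(J+1)}(q)|=\frac{(J+1)!\,e^\delta(e^\delta-1)^J}{\{1+(e^\delta-1)q\}^{J+2}}.$$

The difference is thus at least $e^{-c_\delta J}$, for a constant $c_\delta$ depending only on $\delta$. The means of $\mathcal T$ differ by at least $(n-J)Je^{-c_\delta J}$, which exceeds $2n^{1-\varepsilon}$ for small $c$ and large $n$. ∎
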